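# Exact Regret for Submodular Rewards with Long-term Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online maximization of non-concave rewards under long-term budgets, where an adversary chooses both the rewards and the consumptions. The known efficient policy makes two concessions: it competes with only an $\alpha$ fraction of the best feasible action, and it overshoots the budget $B$ by a factor of $O(\log T)$. We remove the first concession for a class that contains all monotone DR-submodular functions. For such functions in dimension $n$, with one resource, a deterministic polynomial-time policy has exact regret $O(n)$ and consumes $O((B+n)\log T)$. For regret $R$, the optimal overshoot is $(1+o(1))\ln(T/R)$, which is necessary even for linear rewards and unlimited computation. With $m$ resources and $\gamma$-weakly DR-submodular rewards, we prove that the optimal overshoot for small $(1-\varepsilon)$-regret with polynomially many queries is
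$$\Theta\Big(\frac{\log T+\log m\,\log(1/\varepsilon)}{\gamma}\Big),\qquad \frac1T\le\varepsilon\le\frac12 .$$
For exact regret it is $\Theta(\gamma^{-1}\log(2m)\log T)$, whereas $O(\log m+\log T)$ suffices with unlimited queries. Efficiency therefore costs nothing for submodular rewards with one resource, and up to a full logarithmic factor with many.

## 1 Introduction

In online learning with a long-term budget, a learner picks an action $x_t$ in each round, earns $f_t(x_t)$ and consumes $g_t(x_t)\ge0$. It is compared with the best fixed action whose total consumption over $T$ rounds is at most $B$. In many applications, such as sensor activation and advertising, the reward has diminishing returns and the offline problem is NP-hard.

Sarkar, Mukhopadhyay and Sinha (2025) gave an efficient policy for such problems. For $\alpha$-approximately concave rewards, it has $O(\sqrt T)$ $\alpha$-regret and consumes $O((B+\sqrt T)\log T)$. For monotone submodular rewards $\alpha=1-1/e$, so the guarantee permits losing more than a third of the optimum.

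The factors $\alpha$ and $\log T$ have different causes. The first is computational. The second comes from not knowing what a unit of resource will be worth later, and it is needed even for linear rewards. The usual way to remove $\alpha$ is to stack $\Theta(\log T)$ learners, each working on what its predecessors left uncovered. Here every learner in the stack would overspend by $\log T$, for a total overshoot of $\log^2T$. We determine when the two prices really multiply. Our contributions are as follows.

1. **Exact regret with a single logarithm.** We give a reduction from exact regret to $\alpha$-regret in which one ladder of prices both boosts the learners and searches for the value of the resource (Theorem 4). It applies whenever the residuals of the reward are approximately concave. For DR-submodular rewards, it also removes the $\sqrt T$ terms from both regret and consumption (Corollary 5).

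2. **The optimal overshoot.** We prove lower bounds that match in the horizon, the number of resources, the accuracy and the submodularity ratio (Theorems 7 and 8). For exact regret, the leading constants also match when $m=1$ and when $m\to\infty$ with $m=T^{o(1)}$. These statements concern budgets large enough to dominate the additive terms.

3. **A computational gap caused by multiple resources.** With polynomially many resources, the optimal overshoot is $\Theta(\log^2T)$ for query-efficient policies and $\Theta(\log T)$ for unrestricted ones. The separation uses no complexity assumption.

Section 2 discusses earlier work. Sections 3 and 4 set up the problem and the function class. Section 5 presents the policy, and Section 6 the lower bounds. The remaining proofs are in the appendices.

## 2 Related Work

**Online Learning with Long-term Constraints:** Mannor et al. (2009) showed that sublinear regret and sublinear violation cannot both be guaranteed against the long-term benchmark. For adversarial Bandits with Knapsacks, Immorlica et al. (2022) proved that the competitive ratio is logarithmic in $T$. Kesselheim and Singla (2020) obtained the ratio $O(\log m\log T)$ with $m$ hard budgets. Our product has the same form, but its origin is computational.

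The closest work is Sarkar et al. (2025), which builds on the Lyapunov method of Sinha and Vaze (2024). Sarkar and Sinha (2026) study the same benchmark for contextual bandits. Sadeghi and Fazel (2020) and Raut et al. (2021) obtain approximate regret for submodular rewards, with a windowed benchmark and with stochastic consumptions respectively.

**Online Non-Convex Optimization:** Pedramfar and Aggarwal (2024, 2026) reduce many non-concave problems to online linear optimization, and Zhang et al. (2022) give the relevant inequality for DR-submodular functions. These reductions retain the factor $\alpha$.

**Bicriteria Submodular Maximization:** Offline, a $1-\varepsilon$ approximation costs a factor of about $\ln(1/\varepsilon)$ in the budget; see Feldman and Kuhnle (2025). Online versions for a fixed and known constraint appear in Streeter and Golovin (2008) and Anari et al. (2019). Falck and Orton (2022) obtain exact regret $O(k\ln T\ln n)$ against the best $k$-set by playing about $k\ln^2T$ elements per round. Aggarwal et al. (2025) study stochastic bicriteria bandits. None of these settings has adversarial consumptions, so the second logarithm does not arise in them.

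**Techniques:** Our policy borrows decreasing thresholds from Badanidiyuru and Vondrák (2014), learning on residuals from Streeter and Golovin (2008), and exponential resource prices from Awerbuch et al. (1993). The lower bounds combine three known devices:

- a hidden optimal set (Nemhauser and Wolsey, 1978; Harshaw et al., 2019);
- nested sets of machines (Azar et al., 1995);
- phases of increasing reward (Immorlica et al., 2022; Sarkar et al., 2025).

Products of logarithms also occur in lower bounds for online set cover (Korman, 2004) and for mixed packing and covering (Bhaskar and Fleischer, 2012).

## 3 Problem Formulation

The decision set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, contains $0$, and has diameter $D$. In round $t$ the learner plays $x_t\in\mathcal X$. The adversary then reveals a reward function $f_t:\mathcal X\to[0,1]$ and consumption functions $g_t=(g_{t,1},\dots,g_{t,m}):\mathcal X\to[0,\Gamma]^m$. An action $u$ is *feasible* if $\sum_t g_{t,r}(u)\le B$ for every resource $r$.

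Let $\mathrm{OPT}$ be the supremum of $\sum_tf_t(u)$ over feasible $u$, and let $\mathrm{REW}=\sum_tf_t(x_t)$. The $\alpha$-regret and the cumulative consumption are
$$\mathrm{Regret}_T(\alpha)=\alpha\,\mathrm{OPT}-\mathrm{REW},\qquad \mathrm{CC}_T=\max_{r\in[m]}\sum_{t=1}^Tg_{t,r}(x_t).$$
We call $\mathrm{Regret}_T(1)$ the *exact regret* and $\mathrm{CC}_T/B$ the *overshoot*. For randomized policies, the adversary is oblivious and each sum is replaced by its expectation.

We assume that actions can be combined. Formally, there is an operation $\oplus:\mathcal X\times\mathcal X\to\mathcal X$ with $y\oplus0=y$ such that
$$f_t(y\oplus x)\ge\max\{f_t(y),f_t(x)\},\qquad g_t(y\oplus x)\le g_t(y)+g_t(x),\qquad g_t(0)=0. \tag{1}$$

### 3.1 A Motivating Example: Online Coverage

A learner switches on sensor $i\in[n]$ independently with probability $x_i$. The adversary then reveals the sensor prices and a family $E_t$ of targets, each described by the set of sensors that detect it. The expected fraction of targets detected is
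$$f_t(x)=\frac1{|E_t|}\sum_{e\in E_t}\Big(1-\prod_{i\in e}(1-x_i)\Big).$$
Targets of size two give the Online Vertex Cover problem of Sarkar et al. (2025). The union of two independent selections corresponds to
$$(y\oplus x)_i=1-(1-y_i)(1-x_i). \tag{2}$$

More generally, let $\gamma\in(0,1]$. Call a Lipschitz function $f:[0,1]^n\to[0,1]$ **$\gamma$-DR** (monotone and $\gamma$-weakly DR-submodular) if its right partial derivatives $\partial_if(x)$ exist for $x_i<1$, lie in $[0,1]$, and satisfy
$$\partial_if(x)\ge\gamma\,\partial_if(y)\qquad\text{whenever }x\le y\text{ and }y_i<1 .$$
The multilinear extension of any monotone submodular set function with values in $[0,1]$ is $1$-DR.

In the **submodular model**, $\mathcal X=[0,1]^n$, every $f_t$ is $\gamma$-DR, and $g_{t,r}(x)=\langle c_{t,r},x\rangle$ with $c_{t,r}\in[0,1]^n$. Then (1) holds with the operation (2), and $\Gamma=n$.

## 4 The Class of Hereditarily $\alpha$-Approximately Concave Functions

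Following Sarkar et al. (2025), a function $h\ge0$ is *$\alpha$-approximately concave*, for $0<\alpha\le1$, if each $x$ has a generalized gradient $H_h(x)$ with
$$h(x)\ge\alpha h(u)+\langle H_h(x),x-u\rangle\qquad\text{for all }u\in\mathcal X .$$
The reverse inequality, with a factor $\beta\ge1$, defines *$\beta$-approximate convexity*.

**Definition 1.** A function $f$ is *hereditarily $\alpha$-approximately concave* if every residual $f^y(x)=f(y\oplus x)-f(y)$, $y\in\mathcal X$, is $\alpha$-approximately concave.

Under (2), each residual of a differentiable $\gamma$-DR function is again $\gamma$-DR and vanishes at $0$. Such a function is $(1-e^{-\gamma})$-approximately concave (Zhang et al., 2022). Monotone concave functions satisfy the definition with $\alpha=1$, because $y\oplus x$ is affine in $x$. The class is closed under non-negative combinations, so it contains mixtures of the two kinds, which need be neither concave nor submodular. Section 6 shows that the word "hereditarily" cannot be dropped from our results.

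Our reduction uses the function class only through the following subroutine, which improves a given action at given prices.

**Definition 2.** A *buyer* is told a price cap $p\ge0$. In each round it proposes $z_t\in\mathcal X$. It then receives $f_t$, $g_t$, a base action $y_t$ and prices $\pi_t\in\mathbb R^m_+$ with $\|\pi_t\|_1\le p$. For $\alpha\in(0,1]$ and $\beta,\rho>0$, it is an *$(\alpha,\beta,\rho)$-buyer* if, for all inputs, all $\tau\le T$ and all $u\in\mathcal X$,
$$\sum_{t\le\tau}\big(f_t(y_t\oplus z_t)-f_t(y_t)\big)\ \ge\ \sum_{t\le\tau}\langle\pi_t,g_t(z_t)\rangle-\rho(1+p), \tag{3}$$
$$\sum_{t\le\tau}\big(f_t(u)-f_t(y_t\oplus z_t)\big)\ \le\ (1-\alpha)\sum_{t\le\tau}\big(f_t(u)-f_t(y_t)\big)+\beta\sum_{t\le\tau}\langle\pi_t,g_t(u)\rangle+\rho(1+p). \tag{4}$$

Inequality (3) says that the buyer gains what it pays. Inequality (4) says that it closes an $\alpha$ fraction of the gap to $u$, up to the price of $u$.

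**Proposition 3.**

1. Suppose the rewards are hereditarily $\alpha$-approximately concave, the consumptions are $\beta$-approximately convex, and the generalized gradients of the residuals and consumptions have norm at most $G$. Then online gradient ascent gives an $(\alpha,\beta,GD\sqrt T)$-buyer.
2. In the submodular model, for every $\delta\in(0,\frac14]$, there is a deterministic $\big(1,\frac{(1+\delta)^2}\gamma,\frac{2n}{\gamma\delta}\big)$-buyer that evaluates $f_t$ at $n+1$ points per round.

The proof is in Appendix A.

## 5 Online Learning with Budget Constraints

### 5.1 Algorithm Design and Analysis

We arrange buyers in a chain with geometrically decreasing prices, and give each the same small allowance. A buyer that exhausts its allowance has gained a lot, by (3). A buyer that does not has left little to gain, by (4). In both cases the gap to the benchmark shrinks geometrically along the chain. No buyer has to learn the right price, so none has to overspend by a logarithmic factor.

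Fix an $(\alpha,\beta,\rho)$-buyer and $\delta\in(0,\frac14]$. The algorithm takes a reward target $U$, a tolerance $R<U$, and positive resource weights $w_1\in\mathbb R^m$ with $\theta=\|w_1\|_1<1$. Its parameters are
$$\sigma=\alpha\delta,\qquad d_k=U(1-\sigma)^k,\qquad K=\min\{k:d_k\le R\},$$
$$p_k=\frac{\alpha(1-2\delta)\,d_{k-1}}{\beta B+\rho},\qquad b=\rho+\frac{\delta(1+\delta)}{1-2\delta}(\beta B+\rho),\qquad\lambda=\frac{1-\theta}{K(b+\Gamma)} .$$

> **Algorithm 1: Cascade$(U,R,w_1)$**
>
> Start $K$ active buyers. Buyer $k$ has price cap $p_k$ and a bill of $0$. In round $t$:
>
> 1. Let $z^k_t$ be the proposal of buyer $k$ if it is active, and $0$ otherwise.
> 2. Set $y^0_t=0$ and $y^k_t=y^{k-1}_t\oplus z^k_t$. Play $x_t=y^K_t$.
> 3. Give each active buyer $k$ the functions $f_t,g_t$, the base action $y^{k-1}_t$ and the prices $p_kw_t$.
> 4. Add $\langle w_t,g_t(z^k_t)\rangle$ to the bill of buyer $k$. Retire the buyer permanently if its bill is at least $b$.
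> 5. Set $w_{t+1,r}=w_{t,r}\big(1+\lambda\sum_kg_{t,r}(z^k_t)\big)$ for each resource $r$.

To state the guarantee, define
$$\bar B=\frac1\alpha\Big((1+6\delta)\beta B+\frac{2(\rho+\Gamma)}\delta\Big),\qquad \Lambda(m,\theta)=\frac1{1-\theta}\ln\Big(1+\frac{m(1-\theta)}\theta\Big).$$
Three choices of $\theta$ will be useful:
$$\Lambda(m,\tfrac12)=2\ln(m+1),\qquad\Lambda(1,1-\delta)\le\frac1{1-\delta},\qquad\Lambda\big(m,\tfrac1{\ln m}\big)=(1+o(1))\ln m\ \text{ as }m\to\infty. \tag{5}$$

**Theorem 4.** Assume (1), and suppose an $(\alpha,\beta,\rho)$-buyer is available. Let $\max\{1,\rho/(\alpha\delta^2)\}\le R<T$. The following hold on every input sequence.

1. For any $\theta\in(0,1)$, Cascade$(T,R,\frac\theta m\mathbf 1)$ satisfies
$$\mathrm{Regret}_T(1)\le R,\qquad\mathrm{CC}_T\le\Lambda(m,\theta)\,\bar B\,\ln\frac{eT}R .$$
2. For any $\varepsilon\in(0,\frac12]$, a restarted version of Cascade satisfies
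$$\mathrm{Regret}_T(1-\varepsilon)\le R,\qquad\mathrm{CC}_T\le12\,\bar B\Big(\ln\frac TR+\ln(2m)\ln\frac1\varepsilon\Big).$$

**Corollary 5.**

1. Under the assumptions of Proposition 3(1), a first-order policy achieves
$$\mathrm{Regret}_T(1)=O\Big(1+\frac{GD\sqrt T}\alpha\Big),\qquad\mathrm{CC}_T=O\Big(\frac{\beta B+GD\sqrt T}\alpha\,\ln(2m)\ln T\Big).$$
2. In the submodular model, Theorem 4 holds whenever $2n/(\gamma\delta^3)\le R<T$, with
$$\bar B\le\frac{(1+12\delta)B+5n/\delta^2}\gamma .$$
In particular, a deterministic policy with $O(n\log T)$ function evaluations per round has exact regret $O(n/\gamma)$ and consumption $O\big(\gamma^{-1}(B+n)\ln(2m)\ln T\big)$.

*Proof.* Substitute Proposition 3 into Theorem 4. In part 1, take $\delta=\frac14$ and $\theta=\frac12$; approximate convexity with $u=0$ allows $\Gamma=GD$. In part 2, use $(1+6\delta)(1+\delta)^2\le1+12\delta$. If the required $R$ is at least $T$, play $0$ throughout. ∎

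**Remarks:** For coverage rewards, the function evaluations are explicit. If $f_t$ is the multilinear extension of a set function given by an oracle, they can be replaced by polynomially many samples (Appendix A.2).

### 5.2 Proof of Theorem 4

**Lemma 6.** Let $\rho/(\alpha\delta^2)\le R<U$. Run Cascade$(U,R,w_1)$ for any number $\tau\le T$ of rounds. Let $u$ consume at most $B$ of each resource in these rounds. Then $\|w_{\tau+1}\|_1\le1$ and
$$\sum_{t\le\tau}f_t(x_t)\ge\min\Big\{\sum_{t\le\tau}f_t(u),\,U\Big\}-R, \tag{6}$$
$$\sum_{t\le\tau}g_{t,r}(x_t)\le\frac{\bar B\ln(eU/R)}{1-\theta}\,\ln\frac{w_{\tau+1,r}}{w_{1,r}}\qquad\text{for every }r. \tag{7}$$

*Proof.* **The weights.** By steps 4 and 5, $\|w_{t+1}\|_1$ equals $\theta$ plus $\lambda$ times the sum of the bills. If $\|w_s\|_1\le1$ for all $s\le t$, then every bill is at most $b+\Gamma$ after round $t$. Hence $\|w_{t+1}\|_1\le\theta+\lambda K(b+\Gamma)=1$. By induction, all price caps are respected. The weights are also non-decreasing, so
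$$\sum_{t\le\tau}\langle w_t,g_t(u)\rangle\le\Big\langle w_{\tau+1},\sum_{t\le\tau}g_t(u)\Big\rangle\le B. \tag{8}$$

**Regret bound.** Let $F=\sum_{t\le\tau}f_t(u)$ and
$$\Delta_k=\min\{F,U\}-\sum_{t\le\tau}f_t(y^k_t).$$
We prove $\Delta_k\le d_k$ by induction on $k$. The case $k=K$ gives (6). Clearly $\Delta_0\le U=d_0$. For $1\le k\le K$ we have $d_{k-1}>R$, so $\rho\le\delta\sigma d_{k-1}$.

*Case I: buyer $k$ has retired.* Its total payment at the prices $p_kw_t$ is at least $p_kb$. After retirement, $y^k_t=y^{k-1}_t$. Applying (3) at the retirement time gives
$$\Delta_{k-1}-\Delta_k\ge p_k(b-\rho)-\rho=(1+\delta)\sigma d_{k-1}-\rho\ge\sigma d_{k-1}.$$
Thus $\Delta_k\le(1-\sigma)d_{k-1}=d_k$.

*Case II: buyer $k$ is still active.* Then (4) applies to all $\tau$ rounds. With $F'=F-\min\{F,U\}\ge0$, inequalities (4) and (8) give
$$\Delta_k+F'\le(1-\alpha)(\Delta_{k-1}+F')+p_k(\beta B+\rho)+\rho .$$
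Therefore
$$\Delta_k\le\big(1-\alpha+\alpha(1-2\delta)+\delta\sigma\big)d_{k-1}=(1-2\sigma+\delta\sigma)d_{k-1}\le d_k .$$

**CC bound.** Put $\hat g_{t,r}=\sum_kg_{t,r}(z^k_t)\le K\Gamma$. By (1), $g_{t,r}(x_t)\le\hat g_{t,r}$. Since $\ln(1+v)\ge v/(1+v)$ for $v\ge0$,
$$\sum_{t\le\tau}\hat g_{t,r}\le\Big(\frac1\lambda+K\Gamma\Big)\ln\frac{w_{\tau+1,r}}{w_{1,r}}\le\frac{K(b+2\Gamma)}{1-\theta}\ln\frac{w_{\tau+1,r}}{w_{1,r}} .$$
We have $K\le\lceil\sigma^{-1}\ln(U/R)\rceil\le\sigma^{-1}\ln(eU/R)$. For $\delta\le\frac14$, we also have $\frac{1+\delta}{1-2\delta}\le1+6\delta$ and $\delta(1+6\delta)\le1$. Hence
$$b+2\Gamma\le\delta(1+6\delta)\beta B+2(\rho+\Gamma)=\sigma\bar B,$$
which proves (7). ∎

**Proof of part 1.** With $U=T$, inequality (6) is the regret bound. The weights never decrease and their sum grows by at most $1-\theta$. Thus $w_{T+1,r}\le\theta/m+1-\theta$, and (7) is the consumption bound.

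**Proof of part 2.** We work in epochs $j=1,2,\dots$. Set $R_j=R\varepsilon^{1-j}$ and $A_j=R_j/\varepsilon^2$. Epoch $j$ runs Cascade$(3A_j,R_j,w^{(j)})$ with fresh buyers. It ends once its own reward $\mathrm{REW}_j$ reaches $A_j$. We take $w^{(1)}=\frac1{2m}\mathbf 1$, and obtain $w^{(j+1)}$ by rescaling the final weights of epoch $j$ to have sum $\frac12$. Let $E$ be the number of epochs.

Fix a feasible $u$. We have $\mathrm{REW}_j+R_j<A_j+1+R_j<3A_j$. So (6) shows that $u$ earns at most $\mathrm{REW}_j+R_j$ in epoch $j$. For $j\ge2$, $R_j=\varepsilon A_{j-1}\le\varepsilon\,\mathrm{REW}_{j-1}$. Summing over the epochs gives $\mathrm{OPT}\le(1+\varepsilon)\mathrm{REW}+R$, and hence $\mathrm{Regret}_T(1-\varepsilon)\le R$.

If $E\ge2$, then $R\varepsilon^{-E}=A_{E-1}\le T$. So in all cases $E-1\le\ln(T/R)/\ln(1/\varepsilon)$. Each rescaling multiplies the weights by at least $\frac12$, and no weight exceeds $1$. Summing (7) over the epochs and telescoping gives
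$$\mathrm{CC}_T\le2\bar B\ln\frac{3e}{\varepsilon^2}\Big(\ln(2m)+(E-1)\ln2\Big).$$
Finally, $\ln(3e/\varepsilon^2)\le6\ln(1/\varepsilon)$ for $\varepsilon\le\frac12$. ∎

## 6 Lower bounds

We now work in the submodular model. A *$q$-query policy* may randomize and may compute without limit. It sees the consumption vectors in full after each round. It accesses the revealed reward functions through at most $q$ queries in total, each returning the value and partial derivatives at one point. The $T$ played actions count as queries. Write $\mathcal H_m=\sum_{j\le m}1/j$.

**Theorem 7 (Lower bounds on the overshoot).** Let $T\ge3$, $\varepsilon\in[0,1)$, $R\ge1$, $J=\lceil\ln^2T\rceil$ and $0<B\le T/(2mJ)$. Put $L=\ln\frac T{6JR}$. There are $N=O(\gamma^{-1}\ln^5(qT))$ and $\xi=1-O(1/\ln T)$ with the following property. Suppose a policy guarantees $\mathrm{Regret}_T(1-\varepsilon)\le R$ on all instances.

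1. If it is a $q$-query policy and $n\ge m^2N$, then on some instance
$$\mathrm{CC}_T\ge\xi\,\frac B\gamma\,\mathcal H_m\ln\frac1{\varepsilon+6mR/T}.$$
2. If it is a $q$-query policy and $n\ge JN$, then on some instance that uses one resource
$$\mathrm{CC}_T\ge\xi\,\frac B\gamma\big((1-\varepsilon)L-2\big).$$
3. If $n\ge J$, then $\mathrm{CC}_T\ge B((1-\varepsilon)L-2)$ on some instance. This part allows unlimited queries and uses only linear rewards.

**Proof outline:** We hide an optimal set of coordinates that few queries cannot find. To cover all but an $\varepsilon$ fraction of the reward, the learner must then buy about $\gamma^{-1}\ln(1/\varepsilon)$ times as much as the benchmark. In part 1, each purchase can be charged to any resource in a randomly shrinking set. The last surviving resource receives $\mathcal H_m$ times this inflated load. In parts 2 and 3, the rewards grow geometrically and may stop after any phase. The full proof is in Appendix B.

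To compare the upper and lower bounds, we make the additive terms negligible. Fix $\gamma$ and $\nu>0$, let $T\to\infty$, and let $n,m,R,B$ depend on $T$ so that
$$m^2\ln^8T\le n=o(\min\{R,B\}),\qquad mR\le T^{1-\nu},\qquad B\le\frac T{2m\lceil\ln^2T\rceil}. \tag{9}$$
Let $\kappa(\varepsilon)$ be the infimum of the worst-case overshoot over $T^3$-query policies that guarantee $\mathrm{Regret}_T(1-\varepsilon)\le R$. Any larger fixed power of $T$ gives the same result.

**Theorem 8 (The optimal overshoot).** Assume (9). Uniformly over $\varepsilon\in[0,\frac12]$, with constants depending only on $\nu$,
$$\kappa(\varepsilon)=\Theta\left(\frac1\gamma\Big(\ln T+\ln m\cdot\ln\frac1{\max\{\varepsilon,1/T\}}\Big)\right).$$
Moreover:

1. If $m=1$, then $\kappa(\varepsilon)=(1+o(1))\frac{1-\varepsilon}\gamma\ln\frac TR$ for each fixed $\varepsilon\in[0,1)$.
2. If $m\to\infty$ and $m=T^{o(1)}$, then $\kappa(0)=(1+o(1))\frac1\gamma\ln m\,\ln\frac TR$.

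*Proof.* For $q=T^3$ we have $N=O(\ln^5T)$, so (9) implies the dimension conditions of Theorem 7 for large $T$. Also $L=(1-o(1))\ln(T/R)=\Omega(\ln T)$ and $6mR/T\le6T^{-\nu}$. All the lower bounds follow from parts 1 and 2 of that theorem.

For the upper bounds, take
$$\delta=\max\Big\{\Big(\frac{2n}{\gamma\min\{R,B\}}\Big)^{1/3},\ \frac1{\ln T}\Big\}=o(1)$$
in Corollary 5(2). Then $\bar B\le(1+o(1))B/\gamma$. Use Theorem 4(2) when $\varepsilon\ge1/T$, and Theorem 4(1) with $\theta=\frac12$ otherwise. The policies make $O(Tn\ln^2T)\le T^3$ queries. The sharp constants for $\varepsilon=0$ follow from Theorem 4(1) and (5). For $m=1$ and $\varepsilon>0$, run the exact-regret policy with probability $1-\varepsilon$, and otherwise play $0$ throughout. ∎

For $m=\gamma=1$, this value matches Theorem 7(3). An efficient learner with submodular rewards thus needs asymptotically the same overshoot as an unrestricted learner with linear rewards. The ratio $1-1/e$ plays no special role. With many resources, the two kinds of learner differ.

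**Proposition 9.** In the submodular model, a policy with unlimited queries achieves
$$\mathrm{Regret}_T(1)\le\rho_0+2,\qquad\mathrm{CC}_T\le2(B+n\rho_0)\ln\big(2m(T+1+\rho_0)\big),$$
where $\rho_0=O(\sqrt{nT\ln(nT)})$.

This is the multi-resource argument of Sarkar et al. (2025), applied to exponentially many experts; see Appendix C.

**Remarks:** Take $\gamma=1$, $m=T^{0.1}$, $n=T^{0.25}$, $R=T^{0.75}$ and $B=T^{0.89}$. These satisfy (9), with $\rho_0=o(R)$ and $n\rho_0=o(B)$. The optimal overshoot for exact regret is then $\Theta(\log^2T)$ with polynomially many queries and $\Theta(\log T)$ with unlimited queries.

Theorem 7 also shows that approximate concavity alone is not enough. Fix $\alpha<1$ and replace each hard reward $f_t$ by $\alpha+(1-\alpha)f_t$. The new functions are monotone with values in $[\alpha,1]$, so they are $\alpha$-approximately concave with generalized gradient $0$, whatever $\gamma$ is. Apply part 1 with $m=1$ and $\gamma=\mathrm{polylog}(T)/n$. It shows that sublinear exact regret with polynomially many queries then needs overshoot $n/\mathrm{polylog}(T)$.

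## 7 Conclusion

For monotone submodular rewards and one resource, the overshoot already forced by adversarial consumptions is enough to remove the approximation factor. With several resources, efficient policies pay a product of logarithms, and we have determined the trade-off at every accuracy. The results use full-information feedback and the combination rule (1), so they do not cover problems such as phase retrieval. The leading constant for a fixed number $m\ge2$ of resources is not determined here.

## Appendix A. Proof of Proposition 3

### A.1 The gradient buyer

For linear rewards with gradient norms at most $G'$, projected gradient ascent with step $D/(G'\sqrt T)$ has regret at most $G'D\sqrt T$ on every prefix of the horizon (Zinkevich, 2003). Let $h_t=f_t^{y_t}$, and run this algorithm on the vectors
$$H_{h_t}(z_t)-\sum_r\pi_{t,r}H_{g_{t,r}}(z_t).$$
Their norms are at most $G(1+p)$. With $\rho=GD\sqrt T$, approximate concavity and convexity give, for every $u$,
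$$\sum_{t\le\tau}\big(h_t(z_t)-\langle\pi_t,g_t(z_t)\rangle\big)\ge\sum_{t\le\tau}\big(\alpha h_t(u)-\beta\langle\pi_t,g_t(u)\rangle\big)-\rho(1+p).$$
Setting $u=0$ gives (3). For general $u$, use $g_t(z_t)\ge0$ and $h_t(u)\ge f_t(u)-f_t(y_t)$, which follows from (1). Rearranging gives (4). ∎

### A.2 The coordinate buyer

Let $\eta=\delta/((1+\delta)(1+p))$. The buyer keeps numbers $\omega_{t,i}>0$ with $\omega_{1,i}=1$, and proposes $z_{t,i}=\omega_{t,i}/(1+\omega_{t,i})$.

After round $t$, it adds its proposal to $y_t$ one coordinate at a time. That is, $y^{(0)}=y_t$ and $y^{(i)}=y^{(i-1)}\oplus z_{t,i}e_i$. It computes
$$a_{t,i}=\frac{f_t(y^{(i)})-f_t(y^{(i-1)})}{z_{t,i}}\in[0,1],\qquad\tilde c_{t,i}=\sum_r\pi_{t,r}c_{t,r,i}\in[0,p],$$
and updates
$$\omega_{t+1,i}=\omega_{t,i}\,\frac{1+\eta a_{t,i}}{1+\eta(1+\delta)\tilde c_{t,i}} .$$

**Two potentials.** Drop the indices and write $\omega'$ for the updated value. The numerator and denominator in the update both lie in $[1,1+\delta]$. Using $\ln(1+v)\le v$,
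$$\ln\frac{1+\omega'}{1+\omega}\le z\,\frac{\eta\big(a-(1+\delta)\tilde c\big)}{1+\eta(1+\delta)\tilde c}\le\eta z(a-\tilde c),$$
$$\ln\frac{1+1/\omega'}{1+1/\omega}\le(1-z)\,\frac{\eta\big((1+\delta)\tilde c-a\big)}{1+\eta a}\le\eta\Big((1+\delta)\tilde c-\frac{(1-z)a}{1+\delta}\Big).$$
Both $\ln(1+\omega)$ and $\ln(1+1/\omega)$ start at $\ln2$ and stay non-negative. Also, $(1+\delta)(\ln2)/\eta\le2(1+p)/\delta$. Summing over the rounds gives
$$\sum_{t\le\tau}z_{t,i}a_{t,i}\ge\sum_{t\le\tau}z_{t,i}\tilde c_{t,i}-\frac{2(1+p)}\delta, \tag{10}$$
$$\sum_{t\le\tau}(1-z_{t,i})a_{t,i}\le(1+\delta)^2\sum_{t\le\tau}\tilde c_{t,i}+\frac{2(1+p)}\delta. \tag{11}$$

**Proof of (3).** We have $\sum_iz_{t,i}a_{t,i}=f_t(y_t\oplus z_t)-f_t(y_t)$ and $\sum_iz_{t,i}\tilde c_{t,i}=\langle\pi_t,g_t(z_t)\rangle$. So (3) follows by summing (10) over $i$.

**Proof of (4).** Let $v=y_t\oplus z_t$, and move from $v$ to $v\oplus u$ one coordinate at a time. The $i$th move has length $u_i(1-y_{t,i})(1-z_{t,i})$, so it is empty if $y_{t,i}=1$.

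Otherwise, every point of this move dominates every point of the segment from $y^{(i-1)}$ to $y^{(i)}$. The average of $\partial_if_t$ on that segment is $a_{t,i}/(1-y_{t,i})$. By the $\gamma$-DR property, the move gains at most $u_i(1-z_{t,i})a_{t,i}/\gamma$. Hence
$$f_t(u)-f_t(v)\le f_t(v\oplus u)-f_t(v)\le\frac1\gamma\sum_iu_i(1-z_{t,i})a_{t,i}.$$
Sum over $t$, apply (11), and use $\sum_iu_i\tilde c_{t,i}=\langle\pi_t,g_t(u)\rangle$. This gives (4) with $\alpha=1$, $\beta=(1+\delta)^2/\gamma$ and $\rho=2n/(\gamma\delta)$. ∎

If the buyer uses estimates in $[0,1]$ that are within $1/T$ of the $a_{t,i}$, the same proof applies with $\rho$ increased by $n/\gamma$. For a multilinear extension, $a_{t,i}$ is the expected marginal value of element $i$ with respect to a random set drawn from $y^{(i-1)}$. Polynomially many samples therefore suffice with high probability.

## Appendix B. Proof of Theorem 7

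### B.1 A function with a hidden optimum

Set
$$\ell=\lceil\ln(qT)\rceil+1,\qquad s=\ell^2,\qquad\mu=\frac{s-\ell}\gamma,\qquad M=\mu\ln T,\qquad N=s\lceil2M\rceil,$$
and $\xi=(1-1/\ell)(1-1/T)$. Note that $(1-1/T)\mu/s=\xi/\gamma$.

Split $[N]$ into $s$ blocks of size $\lceil2M\rceil$. Let $O$ contain one independent uniform element of each block. For $z\in[0,1]^N$, write $z(S)=\sum_{i\in S}z_i$ and $|z|=z([N])$. Define
$$\varphi(v)=\begin{cases}e^{-v/\mu},&0\le v\le\ell,\\[2pt] e^{-\ell/\mu}\,\dfrac{s-v}{s-\ell},&\ell\le v\le s,\end{cases}$$
$$h_O(z)=1-\max\Big\{\frac1T,\ e^{-z(O^c)/\mu}\varphi(z(O))\Big\},\qquad h_*(z)=1-\max\Big\{\frac1T,\ e^{-|z|/\mu}\Big\}.$$

**Lemma 10.** The function $h_O$ is $\gamma$-DR, and $h_O(\mathbf 1_O)=1-1/T$. For each fixed $z$, with probability at least $1-1/(qT)$, the functions $h_O$ and $h_*$ agree on a neighborhood of $z$.

*Proof.* The value at $\mathbf 1_O$ follows from $\varphi(s)=0$.

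The product inside the maximum is non-increasing in $z$. On the upward-closed set where it is at most $1/T$, all right derivatives of $h_O$ vanish. Elsewhere they are
$$\mu^{-1}e^{-z(O^c)/\mu}\varphi(z(O))\quad(i\notin O),\qquad e^{-z(O^c)/\mu}\,|\varphi'_+(z(O))|\quad(i\in O).$$
The first expression is non-increasing in $z$. In the second, $|\varphi'_+(v)|$ equals $e^{-v/\mu}/\mu$ for $v<\ell$ and $e^{-\ell/\mu}/(\gamma\mu)$ for $\ell\le v<s$. Thus $|\varphi'_+(v)|\ge\gamma|\varphi'_+(v')|$ whenever $v\le v'<s$. All derivatives lie in $[0,1/(s-\ell)]\subseteq[0,1]$. So $h_O$ is $\gamma$-DR.

Since $s-\ell\le\mu$, we have $\varphi(v)\le e^{-v/\mu}$ for all $v$. If $|z|>M$, both functions therefore equal $1-1/T$ near $z$. If $|z|\le M$, they agree near $z$ unless $z(O)\ge\ell$. In this case $z(O)$ is a sum of independent $[0,1]$ variables with mean at most $\frac12$, so
$$\Pr[z(O)\ge\ell]\le e^{-\ell}\,\mathbb E\,e^{z(O)}\le e^{-\ell+(e-1)/2}\le\frac1{qT}.\qquad∎$$

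**The reference run.** In the instances below, each reward is a multiple of $h_O$ composed with a continuous map. The multiples, the maps and the consumptions do not depend on $O$. Define the *reference run* by replacing $h_O$ with $h_*$ and keeping all other randomness the same.

The reference run is independent of $O$. Condition on it, and apply Lemma 10 to its at most $q$ queries. With conditional probability at least $1-1/T$, the real run receives the same answers and is therefore identical. Rewards total at most $T$ and consumptions are non-negative. So, for any resource $r$ chosen independently of $O$,
$$\mathbb E\,\mathrm{REW}\le\mathbb E\,\mathrm{REW}^{\rm ref}+1,\qquad\mathbb E\sum_tg_{t,r}(x_t)\ge\Big(1-\frac1T\Big)\mathbb E\sum_tg_{t,r}(x^{\rm ref}_t). \tag{12}$$

### B.2 Proof of part 1

We may assume $m\le T$, since otherwise the bound is trivial. Let $(r_1,\dots,r_m)$ be a uniformly random ordering of the resources, independent of $O$, and put $S_j=\{r_1,\dots,r_j\}$.

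There are $m$ phases, played in the order $j=m,m-1,\dots,1$. Each has length $T'=\lfloor T/m\rfloor\ge T/(2m)$. Leftover rounds have zero reward and consumption. We use $m^2N$ coordinates, indexed by $(j,i,r)\in[m]\times[N]\times[m]$.

Let $c=B/(sT')\le1$. In phase $j$, set
$$\psi_j(x)_i=\min\Big\{1,\sum_{r\in S_j}x_{j,i,r}\Big\},\qquad f_t(x)=\frac1j\,h_O(\psi_j(x)),\qquad g_{t,r}(x)=c\,\mathbb 1[r\in S_j]\sum_ix_{j,i,r}.$$
For $r\in S_j$, the right derivative of $f_t$ in coordinate $(j,i,r)$ is $j^{-1}\partial_ih_O(\psi_j(x))$ when $\psi_j(x)_i<1$, and $0$ otherwise. All other derivatives vanish. Since $\psi_j$ is monotone, $f_t$ is $\gamma$-DR.

**The benchmark.** Let $u_{j,i,r_j}=1$ for all $j$ and all $i\in O$, with every other coordinate zero. Resource $r_j$ is used only in phase $j$, where $u$ consumes $csT'=B$. So $u$ is feasible. With $W=T'\mathcal H_m\le T$, it earns $(1-1/T)W\ge W-1$.

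**The learner's purchases.** Let $j_t$ be the phase of round $t$, and define the weighted average
$$Z=\frac1W\sum_t\frac1{j_t}\,\mathbb E\big|\psi_{j_t}(x^{\rm ref}_t)\big| .$$
The weights $1/(Wj_t)$ sum to one over the rounds in the phases. Since $h_*(z)\le1-e^{-|z|/\mu}$, Jensen's inequality gives $\mathbb E\,\mathrm{REW}^{\rm ref}\le W(1-e^{-Z/\mu})$. The regret guarantee and (12) give $\mathbb E\,\mathrm{REW}^{\rm ref}\ge(1-\varepsilon)W-R-2$. Therefore
$$e^{-Z/\mu}\le\varepsilon+\frac{3R}W\le\varepsilon+\frac{6mR}T. \tag{13}$$

**The load on the last resource.** The reference actions in phase $j$ depend only on the policy's randomness and on $S_m,\dots,S_j$. Given these, $r_1$ is uniform on $S_j$. For a round $t$ in phase $j$,
$$\mathbb E\,g_{t,r_1}(x^{\rm ref}_t)=\frac cj\,\mathbb E\sum_i\sum_{r\in S_j}x^{\rm ref}_{t,(j,i,r)}\ \ge\ \frac cj\,\mathbb E\big|\psi_j(x^{\rm ref}_t)\big| .$$
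Summing over $t$, the expected reference consumption of $r_1$ is at least $cWZ=(B/s)\mathcal H_mZ$. By (12) and (13), its expected real consumption is at least
$$\Big(1-\frac1T\Big)\frac\mu s\,B\,\mathcal H_m\ln\frac1{\varepsilon+6mR/T}.$$
Some fixed ordering and some fixed $O$ attain at least this average. ∎

### B.3 Proof of parts 2 and 3

We may assume $L>0$. Use $J$ phases of length $T'=\lfloor T/J\rfloor\ge T/(2J)$, and $J$ blocks $x^1,\dots,x^J$ of $N$ coordinates each. Put
$$V_j=3R\,e^{(j-1)L/J}\le\frac T{2J}\le T',\qquad c=\frac B{sT'}\le1 .$$
In phase $j$, let $f_t(x)=(V_j/T')\,h_O(x^j)$ and $g_t(x)=c\,|x^j|$. Instance $I_i$ follows this rule through phase $i$ and is zero afterwards. On $I_i$, playing $\mathbf 1_O$ in block $i$ is feasible and earns at least $V_i-1$.

Let $Y_j$ be the average of $\mathbb E|x_t^j|/\mu$ over the rounds of phase $j$ in the reference run on $I_J$. The reference runs on $I_i$ and $I_J$ agree through phase $i$. Since $h_*(z)\le|z|/\mu$, the expected reference reward on $I_i$ is at most $P_i=\sum_{j\le i}V_jY_j$. The regret guarantee and (12) give
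$$P_i\ge(1-\varepsilon)V_i-R-2\ge(1-\varepsilon)V_i-3R\qquad\text{for every }i.$$
Summation by parts, with $P_0=0$ and $P_J\ge0$, yields
$$\sum_jY_j=\sum_j\frac{P_j-P_{j-1}}{V_j}\ge\big(1-e^{-L/J}\big)\sum_j\frac{P_j}{V_j}\ge(1-\varepsilon)J\big(1-e^{-L/J}\big)-1 .$$
The last step sums the geometric series $\sum_j3R/V_j$. Since $L^2\le J$, we have $J(1-e^{-L/J})\ge L-L^2/(2J)\ge L-\frac12$. Hence $\sum_jY_j\ge(1-\varepsilon)L-2$.

The expected reference consumption on $I_J$ is $c\mu T'\sum_jY_j=(\mu/s)B\sum_jY_j$. Inequality (12) and averaging over $O$ prove part 2.

For part 3, use one coordinate per block, replace $h_O$ and $h_*$ by the identity function on $[0,1]$, and set $\mu=s=1$. The rewards are linear, and the real run is the reference run. The same calculation gives the claim, with no restriction on queries. ∎

## Appendix C. Proof of Proposition 9

Take as experts the points of the grid of spacing $1/(nT)$ in $[0,1]^n$. Rounding a feasible action down to the grid keeps it feasible and loses total reward at most $1$.

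With $\mathcal N$ experts, AdaHedge has regret at most $C\sqrt{T\ln\mathcal N}$ times the largest absolute payoff. Here $C$ is an absolute constant, and the scale of the payoffs need not be known in advance (de Rooij et al., 2014). Put
$$\rho_0=C\sqrt{Tn\ln(nT+1)},\qquad\lambda=\frac1{2(B+n\rho_0)} .$$

The policy samples $x_t$ from the AdaHedge distribution. Let $Q_r(t)$ be the expected consumption of resource $r$ through round $t$, which can be computed after that round. Define
$$\pi_{t,r}=\frac\lambda m e^{\lambda Q_r(t)},\qquad\Psi=\frac1m\sum_re^{\lambda Q_r(T)} .$$
AdaHedge receives the payoffs $f_t(x)-\langle\pi_t,g_t(x)\rangle$, which have absolute value at most $1+n\lambda\Psi$.

Convexity of the exponential gives $\sum_t\mathbb E\langle\pi_t,g_t(x_t)\rangle\ge\Psi-1$. The prices are non-decreasing, so every feasible grid point $u$ has $\sum_t\langle\pi_t,g_t(u)\rangle\le\lambda\Psi B$. The regret bound of AdaHedge therefore gives
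$$\Psi-1+\sum_tf_t(u)-\mathbb E\,\mathrm{REW}\le\rho_0+\lambda\Psi(B+n\rho_0)=\rho_0+\frac\Psi2 .$$
Since $\Psi\ge0$, the exact regret is at most $\rho_0+2$, including the rounding loss. Taking $u=0$ and using $\mathrm{REW}\le T$ gives $\Psi\le2(T+1+\rho_0)$. The consumption bound follows from $Q_r(T)\le\lambda^{-1}\ln(m\Psi)$. ∎
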